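# Sharp Stability Limits for Tracking-in-the-Loop Control of Cable-Driven Surgical Manipulators under Backlash and Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual tracking allows a cable-driven Remote Center of Motion (RCM) manipulator to be controlled even though its first joints are out of view and misread. The existing stability guarantee covers four joints, permits roll errors up to 75°, and treats the errors as constant. Backlash and hysteresis change them at every reversal. We study a kinematic model in which the errors are bounded and each joint follows its motor at an arbitrary bounded, nonnegative ratio. For the da Vinci Research Kit (dVRK), the roll limit becomes 45°. Below it, less a correction for insertion error, the existing controllers are locally stable on the full chain. If roll errors of both signs beyond 45° are allowed, every smooth controller with stable filters and invertible static gain is unstable at some goal. We then introduce a Lipschitz gate on the motor commands that raises the limit toward 90°, with an explicit region of convergence. For an arbitrary chain whose fixed Jacobian mismatch has nonzero leading principal minors, a sufficiently strong priority gate is locally stable exactly when those minors are positive. This criterion covers a concurrent-axis wrist that is entirely out of view, provided its errors sum to less than 90°.

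## I. INTRODUCTION

Autonomous suturing, grasping and suction all require a surgical tool to settle where it is sent. On cable-driven RCM manipulators the encoders sit at the motors, so they misreport the joints. An endoscope recovers the tool pose, but one image cannot separate the errors of the joints outside its view [2]. Feedback must therefore pass through an erroneous kinematic chain.

Joglekar, Liu, Richter and Yip [1] gave the first stability analysis of this loop. For the four out-of-view joints of the dVRK, they proved stability for roll errors below 75°, neglecting yaw–roll coupling and the rate of change of the errors. They supported their full chain controllers experimentally and left open the case of an out-of-view wrist.

The rate of change of the errors matters most near the goal. While a motor crosses its backlash gap, the joint stands still and the error changes as fast as the motor moves. Close enough to the goal, any gap is larger than the distance left to travel. Which guarantees survive this, and can a better controller recover those that do not? Our contributions are:

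- **A sharp limit for smooth control.** The three controllers of [1] are locally stable under all cable effects in our model up to a roll error of 45°, less an insertion correction. No smooth controller with stable filters and invertible static gain tolerates a symmetric range beyond 45° at all goals (Theorem 1).
- **Failure under plain backlash.** For roll biases between 45° and 90°, any positive yaw and pitch backlash defeats the out-of-view controller of [1] (Theorem 2).
- **A controller that passes this limit.** A gated law converges in all six joints from an explicit region, with a roll bound approaching 90°. No yaw–pitch law of its form tolerates ±90° (Theorem 3).
- **An exact local criterion for arbitrary chains** under a priority gate, when the leading minors of the mismatch are nonzero (Theorem 4). It yields a trajectory following bound and a guarantee for an out-of-view concurrent-axis wrist.

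All results are analytical. They concern a continuous-time kinematic model without hard stops, and tracking is exact unless stated otherwise.

## II. RELATED WORKS

Hwang et al. [3] measured and calibrated the hysteresis of the dVRK. Richter et al. [2] developed the lumped error tracking on which [1] and this work rest. Robustness to an inexact Jacobian is usually certified by a quadratic Lyapunov function [4], as in [1]. Such certificates assume that the joints execute the commanded velocities.

Integral control through one hysteresis element is well understood [5], [6], and backlash is known to cause limit cycles in such loops [7]. For several elements, Paré et al. [8] give sufficient absolute stability tests. We know of no earlier work that determines how much kinematic error a manipulator with hysteresis can tolerate.

Our analysis treats stalled joints as an asynchronous iteration. The use of diagonal dominance and weighted maximum norms for such iterations is due to Chazan and Miranker [9]. Related conditions appear for time-varying diagonal gains [10]. General desynchronized systems admit no algebraic stability test [11], which makes a test by minors for the gated loop useful.

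Positive leading minors are the classical condition for stabilization by separated gains [12], and their signs are the prior knowledge used in multivariable adaptive control [13]. Our priority gate is related to Utkin's hierarchy of sliding controls [14]. A stalling transmission can undo any separation of gains, so we enforce the hierarchy by setting commands to zero.

## III. BACKGROUND

### A. Lumped Error Tracking

Let $\mathbf q=\tilde{\mathbf q}+\mathbf e$, where $\mathbf q\in\mathbb R^n$ holds the true joint values and $\tilde{\mathbf q}$ the motor-side readings. A star marks a quantity at the goal, and $\mathbf x=\mathbf q-\mathbf q^*$. Tracking supplies the in-view joint angles and the body-frame pose error

$$\mathbf v=\mathbf J\mathbf x+O(|\mathbf x|^2).$$

The controller knows only $\tilde{\mathbf J}$, the Jacobian with readings in place of the out-of-view joints.

On the dVRK, yaw, pitch, insertion and roll are out of view. The full chain has $n=6$. The out-of-view chain has $n=4$, and there $\mathbf v$ is the "linear+roll" error of [1].

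Place the RCM at the origin. The shaft direction $\mathbf n$ has longitude $q_1$ and latitude $q_2$, and the wrist point is $\mathbf p=q_3\mathbf n$. Axis $\mathbf a_5$ passes through $\mathbf p$ and is normal to $\mathbf n$. Axis $\mathbf a_6$ passes through $\mathbf c=\mathbf p+\ell\mathbf b$. The vectors $\mathbf a_5,\mathbf a_6,\mathbf b$ are orthonormal, $\mathbf b\cdot\mathbf n=\cos q_5$, and $\ell\ge0$ is the wrist offset.

The components of $\mathbf p-\mathbf p^*$ along the unit directions of increasing yaw and pitch are

$$\mathbf z=q_3^*\cos q_2^*\begin{bmatrix}\sin x_1\\ \sin q_2\cos x_1-\tan q_2^*\cos q_2\end{bmatrix}.\tag{1}$$

In the frame of link 4, those two directions are the columns of a planar rotation $\mathbf Q(q_4)$. We write

$$\mathbf W=\begin{bmatrix}q_3\cos q_2&0\\0&q_3\end{bmatrix},\qquad \tilde{\mathbf Q}^\top\mathbf Q=\mathbf R(e_4)=\begin{bmatrix}\cos e_4&\sin e_4\\-\sin e_4&\cos e_4\end{bmatrix}.$$

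### B. Existing Controllers

Both resolved-rate (RR) controllers of [1] can be written as $\dot{\tilde{\mathbf q}}=-\alpha\tilde{\mathbf S}\tilde{\mathbf J}^{-1}\mathbf v$ with $\alpha>0$. Here $\tilde{\mathbf S}$ is the identity with $\sin\tilde q_2$ added in position $(4,1)$. For the bilevel full chain controller, this form holds because its least squares problem has zero residual when $\tilde{\mathbf J}$ is invertible. The yaw and pitch commands of the out-of-view controller are exactly

$$\dot{\tilde{\mathbf q}}_{1:2}=-\alpha\tilde{\mathbf W}^{-1}\boldsymbol\eta,\qquad \boldsymbol\eta=\mathbf R(e_4)\mathbf z.\tag{2}$$

The inverse kinematics (IK) controller moves at rate $\alpha$ toward the nearby IK solution of the erroneous chain. Its command is $-\alpha\tilde{\mathbf J}^{-1}\mathbf v+O(|\mathbf v|^2)$.

## IV. METHODS

### A. Cable Model

The controller sets $\dot{\tilde{\mathbf q}}$. We do not choose a particular hysteresis model, and assume only the following.

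- **Assumption 1:** $\dot q_i=\lambda_i(t)\dot{\tilde q}_i$ for arbitrary measurable $\lambda_i(t)\in[0,\bar\lambda]$, where $\bar\lambda\ge1$.
- **Assumption 2:** $\mathbf e(t)$ stays in a compact box $\mathcal E$ with nonempty interior. Its longest side is $h$, and $\tau=\max_{\mathcal E}|e_4|$.
- **Assumption 3 (dVRK only):** $q_3^*>0$, $|q_2^*|<75^\circ$ and $|q_5^*|<90^\circ$. The first two bounds also hold for the readings $\mathbf q^*-\mathbf e$, $\mathbf e\in\mathcal E$. Away from the goal, readings are clipped in $\tilde{\mathbf W}$ so that its diagonal stays between positive constants.

Appendix G discusses these assumptions. A *motion* is any locally Lipschitz closed-loop solution that satisfies them.

A controller is *cable-stable* at $\mathbf q^*$ if there are $\rho,C>0$ such that every motion with $|\mathbf x(0)|\le\rho$ satisfies $|\mathbf x(t)|\le C|\mathbf x(0)|$ and $\mathbf x(t)\to\mathbf 0$. It is *unstable* if some motions start arbitrarily close to the goal and reach a fixed distance from it.

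### B. The Limit of Smooth Control

Let $\mathbf m$ collect the readings and the in-view angles, and let $\boldsymbol\zeta$ be an optional filter state. We call a controller *smooth* if it has the form

$$\dot{\tilde{\mathbf q}}=f(\boldsymbol\zeta,\mathbf v,\mathbf m),\qquad \dot{\boldsymbol\zeta}=g(\boldsymbol\zeta,\mathbf v,\mathbf m),$$

where $f,g$ are $C^1$ and vanish when $\boldsymbol\zeta=\mathbf 0$ and $\mathbf v=\mathbf 0$. At those points we require that $g_\zeta$ is Hurwitz and that the static gain $\mathbf K=f_\zeta g_\zeta^{-1}g_v-f_v$ is invertible. We call $\mathbf A=\mathbf K\mathbf J$ the *mismatch*. This class contains RR, IK, damped least squares and Jacobian transpose control, with or without stable lead or lag filters.

Let $\kappa=\max_{\mathcal E}|e_3|/(2q_3^*-e_3)$. If $n=4$ or $\ell=0$, set $\kappa=0$ instead.

**Theorem 1.** *Consider the dVRK under Assumptions 1–3.*

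*(a) If $\tau+\arcsin\kappa<45^\circ$, then the out-of-view RR controller, the full chain RR controller and the full chain IK controller are cable-stable.*

*(b) If $\mathcal E$ is centered at zero and $\tau>45^\circ$, then every smooth controller is unstable at some goal with $q_2^*=0$.*

To see where 45° comes from, suppose that pitch is stalled. Under (2), yaw moves until $\eta_1=0$. If yaw then stalls, pitch moves until $\eta_2=0$. This is Gauss–Seidel iteration, and each half step multiplies the error by $|\tan e_4|$ to first order.

Part (b) is free to choose the stalls. The next theorem shows that plain backlash produces them unaided. In plain backlash, $e_i$ lies in an interval of length $h_i$. The joint follows its motor when the motor pushes against an end of this gap, and otherwise it rests.

**Theorem 2.** *Under Assumption 3, let yaw and pitch obey (2), with plain backlash of any widths $h_1,h_2>0$. Let $e_4$ be constant with $45^\circ<|e_4|<90^\circ$. Suppose a motion starts with $x_1\ne0$ and $x_2\ne0$, and stays in $|x_1|\le90^\circ$, $|q_2|<90^\circ$. Then it does not converge to the goal.*

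This does not contradict the theorem of [1], which assumes that the errors do not change. It shows that the assumption cannot be justified by making the backlash small.

### C. Gated Full Chain Control

We pass the limit by giving up differentiability. Let $\boldsymbol\Gamma$ be a nonnegative matrix with zero diagonal and spectral radius below one. Define the *gate*

$$\Phi_i(\mathbf y)=\operatorname{sgn}(y_i)\max\Big\{0,\ |y_i|-\sum_{j}\Gamma_{ij}|y_j|\Big\}.\tag{3}$$

A motor is held still when its error is small relative to the others, since its sign is then unreliable. The gate is Lipschitz, and it closes completely only at $\mathbf y=\mathbf 0$. Indeed, $|y_i|\le|\Phi_i|+\sum_j\Gamma_{ij}|y_j|$ and $(\mathbf I-\boldsymbol\Gamma)^{-1}\ge0$, so

$$|\Phi(\mathbf y)|\ge c|\mathbf y|\quad\text{for some }c>0.\tag{4}$$

The goal pose determines $\mathbf c^*$ and $\mathbf a_6^*$, but the goal wrist point must be estimated. The erroneous chain places the RCM at $\tilde{\mathbf o}=\mathbf p-\tilde q_3\mathbf n$. Let $\hat{\mathbf b}$ be the normalized component of $\mathbf c^*-\tilde{\mathbf o}$ orthogonal to $\mathbf a_6^*$, and set $\hat{\mathbf p}=\mathbf c^*-\ell\hat{\mathbf b}$. Compute $\hat{\boldsymbol\eta}$ as in (2), with $\hat{\mathbf p}$ in place of $\mathbf p^*$.

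Let $\mathbf y_{4:6}$ be $\mathbf q_{4:6}$ minus the angles that would give the goal orientation with the shaft in its present direction. We use the continuous, unwrapped branch through $\mathbf q^*_{4:6}$. These differences are angles between tracked directions, so they do not require $e_4$. With $\Gamma_{12}=\Gamma_{21}=\gamma\in[0,1)$, the control law is

$$\dot{\tilde{\mathbf q}}_{1:2}=-\alpha\tilde{\mathbf W}^{-1}\Phi(\hat{\boldsymbol\eta}),\qquad \dot{\tilde q}_3=-\alpha\,\mathbf n\cdot(\mathbf p-\hat{\mathbf p}),\qquad \dot{\tilde{\mathbf q}}_{4:6}=-\alpha\mathbf y_{4:6}.\tag{5}$$

For $0<\sigma<45^\circ$, let $\mathcal B(\sigma)$ be the yaw–pitch rectangle

$$|q_1-q_1^*|\le\sigma,\qquad |\sin q_2\cos\sigma-\tan q_2^*\cos q_2|\le\sin\sigma,\qquad |q_2|<90^\circ.$$

When $q_2^*=0$, these rectangles exhaust the region $|x_1|<45^\circ$, $|q_2|<90^\circ$. Finally, put

$$\bar e_3=\max_{\mathcal E}|e_3|,\qquad d=q_3^*\cos q_5^*+\ell,\qquad \mu=\frac{\ell\,\bar e_3}{q_3^*(d-\bar e_3)}.$$

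**Theorem 3.** *Consider the dVRK under Assumptions 1–3.*

*(a) Suppose that $\bar e_3<d$, $\mu<1$ and*

$$\tau+\arcsin\mu<45^\circ+\arctan\gamma.\tag{6}$$

*Then (5) is cable-stable. Moreover, if $\mathbf n$ is nowhere parallel to $\mathbf a_6^*$ on $\mathcal B(\sigma)$, every motion whose yaw and pitch start in $\mathcal B(\sigma)$ keeps them there and converges in all six joints.*

*(b) Let $\mathcal E$ be centered at zero with $\tau\ge90^\circ$. No controller with $\dot{\tilde{\mathbf q}}_{1:2}=\tilde{\mathbf W}^{-1}\Psi(\hat{\boldsymbol\eta})$, for a locally Lipschitz $\Psi$, is cable-stable at a goal with $q_2^*=0$.*

The obstruction in (b) is present even with perfect cables. As $\gamma\to1$, the gate therefore recovers all the tolerance lost to cable effects within this class, up to the term $\arcsin\mu$.

### D. Arbitrary Chains

Now take any chain with $n$ joints and a smooth tracked error $\mathbf v\in\mathbb R^n$. Any of the joints may be out of view. Fix a matrix $\mathbf K$, such as $\tilde{\mathbf J}^{-1}$ evaluated once, and use

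$$\dot{\tilde{\mathbf q}}=-\alpha\,\Phi(\mathbf K\mathbf v).\tag{7}$$

A *priority gate* of strength $M>0$ has $\Gamma_{ij}=M$ for $j<i$. Its entries for $j>i$ are positive, and small enough to keep the spectral radius below one.

**Theorem 4.** *Let Assumptions 1–2 hold, with $\mathcal E$ of any size. Suppose $\mathbf A=\mathbf K\mathbf J$ has nonzero leading principal minors. Write $\mathbf A=\mathbf L\mathbf U$, with $\mathbf L$ unit lower triangular and $\mathbf U$ upper triangular, and let $M>\max_{i>j}|(\mathbf L^{-1})_{ij}|$. Then (7) with a priority gate of strength $M$ is cable-stable if and only if all leading principal minors of $\mathbf A$ are positive.*

Whenever gate $i$ is open, $(\mathbf K\mathbf v)_i$ has the sign of $(\mathbf U\mathbf x)_i$. The motors thus move as though the controller had performed Gaussian elimination on a matrix that it does not know. One value of $M$ serves any compact set of such matrices.

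The usual certificate for perfect cables is that $\mathbf J\tilde{\mathbf J}^{-1}$ has positive definite symmetric part [4]. In that case so does $\tilde{\mathbf J}^\top\mathbf J=\tilde{\mathbf J}^\top(\mathbf J\tilde{\mathbf J}^{-1})\tilde{\mathbf J}$, and its principal minors are positive. Hence *every loop with this certificate has a cable-stable counterpart*, namely (7) with $\mathbf K=\tilde{\mathbf J}^\top$.

**Corollary 1 (trajectory following).** *Take the setting of Theorem 1(a) or the stable case of Theorem 4. Let the goal move at joint speed at most $\nu$ within a small neighborhood, and let tracker noise perturb $\mathbf v$ by at most $\delta$. Put*

$$\beta=\delta+\nu/\alpha+\sqrt{\nu h/\alpha}.$$

*If $\beta$ and $|\mathbf x(0)|$ are small, then for each positive $r\ge C\beta$,*

$$|\mathbf x(t)|\le r\quad\text{for all}\quad t\ge\frac C\alpha\Big(1+\log\big(1+|\mathbf x(0)|/r\big)+\frac hr\Big).\tag{8}$$

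The square root is unavoidable for these controllers. Take one joint with $A=1$, and let the goal depart at speed $\nu$ across an open gap $h$. The motor travels $\alpha\nu t^2/2$, so the error reaches $\sqrt{2\nu h/\alpha}$ before the joint moves.

## V. CASE STUDIES & RESULTS

### A. The dVRK

Table I evaluates the bounds for the illustrative values $q_3^*=100$ mm, $\ell=9.1$ mm, $\bar e_3=1$ mm and $|q_5^*|\le60^\circ$.

**TABLE I: Guaranteed Roll Error**

| Controller | Joints | Errors | Roll error |
|---|---|---|---|
| Out-of-view RR, as analyzed in [1] | 4 | constant | below 75° |
| Out-of-view RR | 4 | varying | below 45° |
| Full chain RR or IK | 6 | varying | 44.7° |
| Gated, $\gamma=0.6$ | 6 | varying | 75.8° |
| Gated, $\gamma=0.9$ | 6 | varying | 86.8° |

The root mean square roll error measured in [3] is about 11°. This is not a worst-case bound, but it suggests that a dVRK in normal condition lies well within Theorem 1(a).

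### B. An Out-of-View Wrist

**Corollary 2.** *Under Assumption 3, let $\ell=0$, and let all six joints be out of view while the tool pose is tracked. Take $\mathbf K=\tilde{\mathbf J}^{-1}$ at the reading $\mathbf q^*-\mathbf e$, where $|q_5^*-e_5|<90^\circ$ and*

$$|e_4|+|e_5|+|e_6|<90^\circ.$$

*Then (7) with a sufficiently strong priority gate is cable-stable.*

Positivity of the minors is an open condition, so the conclusion persists for sufficiently small $\ell>0$.

### C. Skewed RCM Mechanisms

On the dVRK, the first two joints move the tool in perpendicular directions. In a general spherical linkage these directions meet at an angle $\psi\in(0^\circ,180^\circ)$ that depends on the configuration.

**Corollary 3.** *For such a four-joint chain, use $\dot{\tilde{\mathbf q}}=-\alpha\tilde{\mathbf J}^{-1}\mathbf v$ at a nonsingular goal. Let $\mathcal E$ be a sufficiently small box centered at a pure roll bias with $|e_4|<90^\circ$. The loop is cable-stable if $\sqrt2\,|\sin e_4|<\sin\psi$, and unstable if $\sqrt2\,|\sin e_4|>\sin\psi$. In both cases, (7) is cable-stable for a $\mathbf K$ computed from $\tilde{\mathbf J}$ and a sufficiently strong priority gate.*

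A roll bias of only 10° therefore destabilizes RR control wherever $\psi<14^\circ$. With perfect cables, the same loop is locally stable for every bias below 90°.

## VI. DISCUSSION & CONCLUSION

Near the goal, cable effects let the joints move one at a time. This lowers the roll tolerance of smooth control on the dVRK to 45°, and the tolerance of RR control on skewed mechanisms can be far lower. Below the threshold, the full chain controllers of [1] now have a proof that neglects neither changing errors nor yaw–roll coupling. Above it, gating restores stability without a model of the cables.

The results have limits. Our stability guarantees are local, apart from the region in Theorem 3(a). Theorem 1(b) does not cover controllers with extra integrators or adaptive states, such as the orientation adaptation of [15]. The optimality of 90° is proved only for the class in Theorem 3(b). A strong gate slows the motion, and hardware trials are needed to measure that cost. Inertia, sampling, hard stops and creep with the motor at rest are outside the model.

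## APPENDIX

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. A Convergence Lemma

Call a bounded family of matrices *dominant* if there are weights $w_i>0$ and a margin $m>0$ such that every row of every member satisfies

$$A_{ii}w_i-\sum_{j\ne i}|A_{ij}|w_j\ge m.$$

A bounded block lower triangular family with dominant diagonal blocks is dominant, as one sees by scaling up the weights of later blocks. A $2\times2$ matrix with positive diagonal and $|A_{12}A_{21}|<A_{11}A_{22}$ is dominant.

**Claim (Lemma 1):** Let Assumptions 1–2 hold, with $|\dot{\mathbf q}^*|\le\nu$ and

$$\dot{\tilde{\mathbf q}}=-\alpha\Phi(\mathbf y),\qquad |\mathbf y-\mathbf A(t)\mathbf x|\le\varepsilon|\mathbf x|+\delta.$$

Suppose that either

- (a) $\boldsymbol\Gamma=\mathbf 0$ and $\mathbf A(t)$ lies in a dominant family, or
- (b) $\mathbf A=\mathbf L\mathbf U$ is constant, all $U_{ii}>0$, and the gate is as in Theorem 4.

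There are $\varepsilon_0,C>0$, depending only on the matrices and the gate, such that $\varepsilon\le\varepsilon_0$ implies both $|\mathbf x(t)|\le C\max(|\mathbf x(0)|,\beta)$ and (8).

**Proof:** We find a norm $V$ and constants $\theta\in(0,1/4)$ and $C_1,C_2\ge1$ with the following property.

(∗) Let $r>0$, $r\ge C_1\beta$ and $T=C_2(1+h/r)/\alpha$. If $V(\mathbf x(t_0))\le r$, then $V\le(1+\theta)r$ on $[t_0,t_0+T]$, and $V\le(1-\theta)r$ at $t_0+T$.

We choose $\theta$ first, then $C_2$, and then $C_1$ and $\varepsilon_0$. Since $\nu T\le2C_2r/C_1$, we may treat $\nu T$ and $\delta$ as arbitrarily small multiples of $r$.

*Case (a).* Let $V=\max_i|x_i|/w_i$. Suppose that $V\le(1+2\theta)r$ and $|x_i|/w_i\ge(1-2\theta)r$. Then

$$\operatorname{sgn}(x_i)\,y_i\ge(m-C\theta-C\varepsilon)r-\delta\ge mr/2,$$

so joint $i$ does not move away from the goal. Above the level $(1-2\theta)r$, the quantity $|x_i|/w_i$ can therefore grow only through goal motion, which contributes at most $\theta r$ in the window. This gives $V\le(1+\theta)r$.

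If $|x_i|/w_i$ stayed above that level for the whole window, motor $i$ would travel at least $mC_2(r+h)/2$ in one direction. The joint moves at most $Cr$. For large $C_2$ this changes $e_i$ by more than $h$, which is impossible. So each coordinate is at or below the level at some time, and afterwards it stays at most $(1-\theta)r$.

*Case (b).* Let $\boldsymbol\xi=\mathbf U\mathbf x=\mathbf L^{-1}\mathbf A\mathbf x$ and $M'=\max_{i>j}|(\mathbf L^{-1})_{ij}|<M$. Suppose $\Phi_i(\mathbf y)\ne0$. Then $|y_i|\ge c|\mathbf y|$, because all off-diagonal entries of $\boldsymbol\Gamma$ are positive. Also

$$\operatorname{sgn}(y_i)(\mathbf L^{-1}\mathbf y)_i\ge|y_i|-M'\sum_{j<i}|y_j|\ge(1-M'/M)|y_i|.$$

Hence, whenever $|\mathbf y-\mathbf A\mathbf x|$ is a small enough multiple of $|\mathbf x|$,

$$\Phi_i(\mathbf y)\ne0\ \Longrightarrow\ \operatorname{sgn}(y_i)\,\xi_i\ge c|\mathbf x|.\tag{9}$$

Choose $w_i>0$ successively so that $w_iU_{ii}-\sum_{j<i}w_j|U_{ji}|\ge1$, and let $V=\sum_iw_i|\xi_i|$. Where $V\ge r/2$, (9) applies, so each nonzero $\dot q_i$ has the sign of $-\xi_i$. Almost everywhere on that set,

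$$\dot V\le-\|\dot{\mathbf q}\|_1+C\nu.\tag{10}$$

Arrange that $C\nu T\le\theta r$. Then $V\le(1+\theta)r$, and (∗) follows if $V\le(1-2\theta)r$ at some time in the window.

Suppose this never happens. Then (10) bounds the path length of $\mathbf q$ by $3\theta r$, so

$$|\mathbf y(t)-\mathbf A\mathbf x(t_0)|\le C(\theta+\varepsilon)r+\delta.$$

By (4), some component of $\Phi(\mathbf A\mathbf x(t_0))$ has magnitude at least $cr$. Since $\Phi$ is Lipschitz, for small $\theta$ that component of $\Phi(\mathbf y(t))$ keeps its sign and has magnitude at least $cr/2$. Its motor travels at least $cC_2(r+h)/2$ while its joint moves less than $r$. For large $C_2$ this contradicts Assumption 2.

*Iteration.* Apply (∗) with radii decreasing by the factor $1-\theta$ until a chosen final radius is reached, and then repeatedly with that radius. This gives the uniform bound, and summing the window lengths gives (8). ∎

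The proof of the uniform bound is valid on any initial time interval on which the hypotheses hold. When $|\mathbf x(0)|$ and $\beta$ are small, the hypotheses are therefore needed only near the goal.

### B. An Instability Lemma

**Claim (Lemma 2):** Let a smooth controller have invertible mismatch $\mathbf A$ at an error $\mathbf e^0$ in the interior of $\mathcal E$. If $A_{11}A_{22}=0$ or $A_{11}A_{22}+A_{12}A_{21}<0$, then the controller is unstable. The escaping motions start with arbitrarily small filter states.

**Proof:** We first find a product of matrices $\exp(-t\boldsymbol\Lambda\mathbf A)$, with $t>0$ and diagonal $\mathbf 0\le\boldsymbol\Lambda\le\mathbf I$, whose spectral radius exceeds one. Let $\mathbf E_i$ be the projection onto coordinate $i\in\{1,2\}$.

If $A_{ii}<0$, then $\exp(-t\mathbf E_i\mathbf A)$ has the eigenvalue $\exp(-tA_{ii})>1$.

If $A_{ii}=0$, then $\exp(-t\mathbf E_i\mathbf A)=\mathbf I-t\mathbf E_i\mathbf A$. Its product with $\exp(-s\mathbf A)$ has trace

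$$\operatorname{tr}\exp(-s\mathbf A)-t\,(\mathbf A\exp(-s\mathbf A))_{ii}.$$

The coefficient of $t$ is nonzero for some $s>0$. Otherwise $(\mathbf A^k)_{ii}=0$ for all $k\ge1$, and Cayley–Hamilton would give $\det\mathbf A=0$. So the trace is unbounded in $t$, and the spectral radius is too.

If $A_{11},A_{22}>0$, then $\exp(-t\mathbf E_i\mathbf A)\to\mathbf I-\mathbf E_i\mathbf A/A_{ii}$ as $t\to\infty$. The product of the two limits preserves the plane of the first two coordinates. There it has the eigenvalue $A_{12}A_{21}/(A_{11}A_{22})<-1$, so a large finite $t$ suffices.

Repeat the chosen sequence of ratios $\boldsymbol\Lambda$ periodically. The linearized loop is

$$\dot{\mathbf x}=\boldsymbol\Lambda(f_\zeta\boldsymbol\zeta+f_v\mathbf J\mathbf x),\qquad\dot{\boldsymbol\zeta}=g_\zeta\boldsymbol\zeta+g_v\mathbf J\mathbf x.$$

If a filter is present, multiply each $\boldsymbol\Lambda$ by $\epsilon$ and divide its duration by $\epsilon$. Since $g_\zeta$ is Hurwitz, Tikhonov's theorem [16, Ch. 11] shows that as $\epsilon\to0$ each transition matrix tends to

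$$(\mathbf x,\boldsymbol\zeta)\mapsto(\mathbf x',-g_\zeta^{-1}g_v\mathbf J\mathbf x'),\qquad\mathbf x'=\exp(-t\boldsymbol\Lambda\mathbf A)\mathbf x.$$

For small $\epsilon$, the spectral radius over one period therefore still exceeds one.

The nonlinear period map in the variables $(\mathbf x,\boldsymbol\zeta,\mathbf e)$ is a $C^1$ local diffeomorphism that fixes every point $(\mathbf 0,\mathbf 0,\mathbf e)$. Its derivative at $(\mathbf 0,\mathbf 0,\mathbf e^0)$ is block triangular, so it has an eigenvalue outside the unit circle. The strong unstable manifold theorem [17, Ch. 5] then gives a nonconstant orbit that tends to this point in backward time.

At sufficiently early times this solution has $\mathbf e\in\mathcal E$, so it is a motion. Its component $\mathbf x$ cannot vanish at all early times. Otherwise the exponential stability of the filter would force $\boldsymbol\zeta=\mathbf 0$, and the orbit would be constant. Fix an early time at which $\mathbf x\neq\mathbf 0$. Starting the solution ever earlier proves instability. ∎

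### C. Proof of Theorem 1

**Part (a).** Each controller has the form $\dot{\tilde{\mathbf q}}=-\alpha\mathbf y$ with $\mathbf y=\mathbf A(\mathbf e)\mathbf x+O(|\mathbf x|^2)$, uniformly on $\mathcal E$. Here $\mathbf A$ is $\tilde{\mathbf J}^{-1}\mathbf J$ or $\tilde{\mathbf S}\tilde{\mathbf J}^{-1}\mathbf J$, evaluated at the goal. Columns $3,\dots,n$ of $\mathbf J$ and $\tilde{\mathbf J}$ agree, so in both cases

$$\mathbf A=\begin{bmatrix}\mathbf B&\mathbf 0\\ *&\mathbf I\end{bmatrix}$$

with the same $2\times2$ block $\mathbf B$. For $n=4$, $\mathbf B=\tilde{\mathbf W}^{-1}\mathbf R(e_4)\mathbf W$.

For $n=6$, express twists $(\mathbf u,\boldsymbol\omega)$ at $\mathbf p$ in the frame of link 4. This change of frame is common to both Jacobians. Let $\mathbf a'=\mathbf n\times\mathbf a_5$ and $\ell'=\ell/\cos q_5$, and define

$$\phi(\mathbf u,\boldsymbol\omega)=\mathbf u-(\mathbf u\cdot\mathbf n)\mathbf n+\ell'(\boldsymbol\omega\cdot\mathbf a')\mathbf a_5 .$$

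Up to sign, the twists of joints 3–6 are

$$(\mathbf n,\mathbf 0),\quad(\mathbf 0,\mathbf n),\quad(\mathbf 0,\mathbf a_5),\quad(-\ell\mathbf a_5,\ \cos q_5\,\mathbf a'\pm\sin q_5\,\mathbf n).$$

They are independent, and $\phi$ annihilates them. A rotation about the RCM has $\mathbf u=q_3\boldsymbol\omega\times\mathbf n$, so $\boldsymbol\omega\cdot\mathbf a'=\mathbf u\cdot\mathbf a_5/q_3$. Therefore, in the plane normal to $\mathbf n$,

$$\phi\,\mathbf J_{1:2}=\mathbf N\mathbf Q\mathbf W,\qquad\mathbf N=\mathbf I+(\ell'/q_3)\,\mathbf a_5\mathbf a_5^\top .$$

The same formula holds with tildes, which also shows that both Jacobians are invertible. From $\phi\mathbf J_{1:2}=\phi\tilde{\mathbf J}_{1:2}\mathbf B$ we obtain

$$\mathbf B=\tilde{\mathbf W}^{-1}\mathbf P\,\mathbf R(e_4)\mathbf W,\qquad\mathbf P=\tilde{\mathbf Q}^\top\tilde{\mathbf N}^{-1}\mathbf N\tilde{\mathbf Q}.$$

The matrix $\mathbf P$ is symmetric, with eigenvalues $1$ and $p=(1+\ell'/q_3)/(1+\ell'/\tilde q_3)$. Moreover,

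$$\frac{|p-1|}{p+1}=\frac{\ell'|e_3|}{2q_3\tilde q_3+\ell'(q_3+\tilde q_3)}\le\kappa .$$

Thus $2\mathbf P/(p+1)$ is within $\kappa$ of the identity in operator norm, and $\mathbf P$ turns any vector by at most $\arcsin\kappa$. For $n=4$, set $\mathbf P=\mathbf I$.

Row $i$ of $\mathbf P\mathbf R(e_4)$ is then within $\tau+\arcsin\kappa<45^\circ$ of the $i$th basis vector. So the family $\mathbf B(\mathbf e)$ is dominant, with the common weights $(\sec q_2^*,1)$. The family $\mathbf A(\mathbf e)$ is therefore dominant, and Lemma 1(a) applies.

**Part (b).** Fix a reading $\tilde{\mathbf q}$ with $\tilde q_2=0$. Consider the goals $\tilde{\mathbf q}+\mathbf e$, where $\mathbf e$ is a pure roll error with $|e_4|<\tau$. They all have the same $\mathbf m$, and hence the same $\mathbf K$.

At zero pitch, the yaw and pitch axes are orthonormal and normal to the shaft. So $\mathbf J_{1:2}=\tilde{\mathbf J}_{1:2}\mathbf R(e_4)$, and the leading $2\times2$ block of $\mathbf A$ is $\mathbf B_0\mathbf R(e_4)$ for a fixed $\mathbf B_0$. Write row $i$ of $\mathbf B_0$ as $b_i(\cos\varphi_i,\sin\varphi_i)$ with $b_i\ge0$. Then

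$$A_{11}A_{22}+A_{12}A_{21}=b_1b_2\sin(\varphi_1+\varphi_2+2e_4).$$

If $b_1b_2=0$, then $A_{11}A_{22}=0$. Otherwise the right side is negative for some $e_4$, because $2e_4$ ranges over an interval longer than 180°. Lemma 2 applies in either case. ∎

### D. Proof of Theorem 2

Suppose that the motion converges. Since $|\dot{\mathbf x}_{1:2}|\le C|\mathbf x_{1:2}|$, Gronwall's inequality shows that $\mathbf x_{1:2}\ne\mathbf 0$ at every finite time. Call a joint *engaged* when its motor is at the end of the gap toward which it is driven. An engaged joint remains engaged until its motor reverses.

*Step 1: neither joint comes to rest permanently.* Suppose joint $i$ is constant from a first time $t_0$ on. Convergence gives $x_i(t_0)=0$, so $t_0>0$. Also $\eta_i(t_0)=0$, since otherwise the joint would be engaged just before $t_0$ and would keep moving.

If $i=1$, then $z_1=\eta_1=0$, so $\mathbf z=\mathbf 0$. If $i=2$, then $\eta_2=0$ gives $|z_2|=|\tan e_4||z_1|$. But (1), with $x_2=0$ and $|x_1|\le90^\circ$, gives $|z_2|\le|z_1|$. Again $\mathbf z=\mathbf 0$. By (1), either case puts $\mathbf x_{1:2}$ at zero in finite time, a contradiction.

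*Step 2: the error circles the origin.* Near the goal, $\partial\mathbf z/\partial\mathbf q_{1:2}=\mathbf W^*+o(1)$, so $\boldsymbol\eta\neq\mathbf 0$ at late times. Exchanging the two indices if necessary, assume $e_4>0$. Write $c_4=\cos e_4$ and $s_4=\sin e_4$, so that $s_4>c_4>0$. Then

$$\dot\eta_1=-c_4\lambda_1k_1\eta_1-s_4\lambda_2k_2\eta_2,\qquad \dot\eta_2=s_4\lambda_1k_1\eta_1-c_4\lambda_2k_2\eta_2,\tag{11}$$

where each of the four terms carries a factor $1+o(1)$ as $t\to\infty$. Here $\lambda_i\in\{0,1\}$ indicates engagement, and $k_i=\alpha W^*_{ii}/\tilde W_{ii}$ lies between positive constants. Assumption 3 gives $k_1/k_2\in[1/4,4]$ at late times. The form of (11) is unchanged by a quarter turn of $\boldsymbol\eta$ combined with an exchange of the joints.

Consider the quadrant $\eta_1>0$, $\eta_2\ge0$. While $\eta_1>0$, (11) keeps $\eta_2\ge0$, so neither motor reverses. If the motion stayed in this quadrant forever, both joints would eventually be engaged, by Step 1. Then

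$$\eta_1\dot\eta_2-\eta_2\dot\eta_1=s_4(k_1\eta_1^2+k_2\eta_2^2)+c_4(k_1-k_2)\eta_1\eta_2+o(|\boldsymbol\eta|^2)\ge c|\boldsymbol\eta|^2,$$

since $|k_1-k_2|\le\frac32\sqrt{k_1k_2}$. The polar angle would grow without bound, a contradiction.

So $\eta_1$ reaches zero. This requires joint 2 to engage, because otherwise $\dot\eta_1\ge-C\eta_1$. Joint 2 then stays engaged throughout the next quadrant, where $\eta_2>0$.

By symmetry, the motion visits all quadrants in cyclic order forever. The crossing times tend to infinity, since the angular speed is bounded. After one revolution, both joints are engaged on arrival at each axis.

*Step 3: each quarter turn increases the error.* Consider a late crossing at $\boldsymbol\eta=(r,0)$. Joint 1 remains engaged, while motor 2 reverses and must cross its whole gap. Until it does, (11) gives

$$\eta_2=(\tan e_4+o(1))(r-\eta_1)\le Cr.$$

Crossing the gap therefore takes time at least $h_2/(Cr)$, during which $\eta_1$ decays exponentially. So when joint 2 engages, $\eta_1=o(r)$ and $\eta_2=(\tan e_4+o(1))r$.

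For the rest of the quadrant, $s_4>c_4$ implies $\dot\eta_2\ge\dot\eta_1$. Hence $\eta_2$ loses at most $o(r)$ before $\eta_1$ vanishes. The next crossing has radius at least $(\tan e_4-o(1))r>r$. The crossing radii eventually increase, which contradicts convergence. ∎

### E. Proof of Theorem 3

**Part (a).** *Step 1: the direction of the estimated error.* We have $\tilde{\mathbf o}=e_3\mathbf n$. The component of $\mathbf c^*-\tilde{\mathbf o}$ orthogonal to $\mathbf a_6^*$ is

$$(d-e_3\,\mathbf n\cdot\mathbf b^*)\,\mathbf b^*-e_3(\mathbf n\cdot\mathbf a_5^*)\,\mathbf a_5^*.$$

Since $\mathbf a_5^*\perp\mathbf n^*$, we have $|\mathbf n\cdot\mathbf a_5^*|\le|\mathbf n\times\mathbf n^*|=|\mathbf z|/q_3^*$. Bounding $|\hat{\mathbf b}-\mathbf b^*|$ by the tangent of the angle between the two vectors gives $|\hat{\mathbf p}-\mathbf p^*|\le\mu|\mathbf z|$. Consequently

$$|\hat{\boldsymbol\eta}|\ge(1-\mu)|\mathbf z|,\qquad\angle(\hat{\boldsymbol\eta},\mathbf z)\le\tau+\arcsin\mu.\tag{12}$$

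*Step 2: the rectangles.* For $0\le\sigma<45^\circ$ and $|q_2|<90^\circ$, set

$$F_\pm(\sigma,q_2)=\frac{\sin q_2\cos\sigma\mp\sin\sigma}{\cos q_2}-\tan q_2^*.$$

Its derivatives are

$$\partial_{q_2}F_\pm=\frac{\cos\sigma\mp\sin\sigma\sin q_2}{\cos^2q_2},\qquad \partial_\sigma F_\pm=\mp\frac{\cos\sigma\pm\sin\sigma\sin q_2}{\cos q_2}.$$

Both fractions are positive, and $F_\pm$ runs from $-\infty$ to $\infty$ in $q_2$. So each has a unique zero $q_2^\pm(\sigma)$, which is smooth in $\sigma$. The zero $q_2^+$ strictly increases, the zero $q_2^-$ strictly decreases, and

$$q_2^\pm(\sigma)=q_2^*\pm\sigma\cos q_2^*+o(\sigma).\tag{13}$$

The pitch range of $\mathcal B(\sigma)$ is $[q_2^-,q_2^+]$. The rectangles are thus compact, continuous in $\sigma$ and strictly nested, and they shrink to the goal.

By (1), $z_2\mp|z_1|$ has the sign of $F_\pm(|x_1|,q_2)$. On the sides $x_1=\pm\sigma$, this gives $\pm z_1\ge|z_2|$ with $z_1\ne0$. On the sides $q_2=q_2^\pm(\sigma)$, monotonicity in $\sigma$ gives $\pm z_2\ge|z_1|$, strictly except at the corners. So on each closed side, $\mathbf z$ is nonzero and within 45° of the outward normal.

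*Step 3: invariance.* By (3) and (5), the motor normal to a side is driven outward only if $\hat{\boldsymbol\eta}$ makes an angle greater than $90^\circ+\arctan\gamma$ with the outward normal. By Step 2, (12) and (6), this is impossible in a neighborhood of that side, uniformly in $\mathbf e$.

Let $d_1,\dots,d_4$ be the signed distances to the lines containing the four sides, positive outside. We have shown that, for some $\epsilon>0$,

$$\max_k d_k\le\epsilon\ \text{ and }\ d_j\ge-\epsilon\quad\Longrightarrow\quad\dot d_j\le0.\tag{14}$$

Hence every rectangle is invariant.

On $\mathcal B(\sigma)$, the commands for joints 3–6 equal $-\alpha(\mathbf x_{3:6}+O(|\mathbf x_{1:2}|))$. Here we use the smoothness of the wrist branch, which holds because $\mathbf n\times\mathbf a_6^*\ne\mathbf 0$. Lemma 1(a) with $\mathbf A=\mathbf I$ shows that $\mathbf x_{3:6}$ is bounded. All motor speeds are then bounded, and by Assumption 1 so are $\dot{\mathbf q}$ and $\dot{\mathbf e}$. It follows that $\hat{\boldsymbol\eta}$ is Lipschitz in time.

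*Step 4: convergence.* Let $\sigma_\infty$ be the infimum of the $\sigma'$ for which the motion enters $\mathcal B(\sigma')$. Suppose $\sigma_\infty>0$, and take the distances $d_j$ for $\mathcal B(\sigma_\infty)$. By invariance and continuity of the rectangles, $0\le\max_kd_k\le\epsilon$ at all late times. By (14), a negative $d_j$ then stays negative. So one fixed $d_j$ is nonnegative at all late times, and the motion remains near that side.

Let $i$ be the joint normal to this side. Its motor is eventually monotone, and it is bounded because $q_i$ and $e_i$ are. Thus $\Phi_i(\hat{\boldsymbol\eta})$ is integrable. Being Lipschitz in time, it tends to zero.

Near the side, $|\Phi(\hat{\boldsymbol\eta})|\ge c$ by (4) and (12). The other component of $\Phi$ therefore stays away from zero, and by continuity it has a fixed sign. Its motor travels without bound, although its joint and its error are bounded. This contradiction gives $\sigma_\infty=0$.

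Hence $\mathbf x_{1:2}\to\mathbf 0$. Applying Lemma 1(a) from later and later times gives $\mathbf x_{3:6}\to\mathbf 0$. For small $\sigma$, the condition $\mathbf n\times\mathbf a_6^*\ne\mathbf 0$ follows from $|q_5^*|<90^\circ$. Invariance, (13) and Lemma 1(a) then give $|\mathbf x(t)|\le C|\mathbf x(0)|$ near the goal.

**Part (b).** Suppose the controller is cable-stable. Take all $\lambda_i=1$ and a pure roll error of $\pm90^\circ$, so that $\hat{\mathbf p}=\mathbf p^*$. Near the goal $q_3$ lies between positive constants, so we can remove it by rescaling time. This leaves

$$\dot{\mathbf x}_{1:2}=G_\pm(\mathbf x_{1:2})=\operatorname{diag}(\sec x_2,1)\,\Psi(\pm\mathbf R(90^\circ)\mathbf z).$$

When $q_2^*=0$, $\mathbf z$ is odd in $\mathbf x_{1:2}$, so $G_-(\mathbf x_{1:2})=G_+(-\mathbf x_{1:2})$. If $\mathbf x_{1:2}(t)$ solves the first system, then $-\mathbf x_{1:2}(-t)$ solves the second. A nonzero convergent solution of one thus gives solutions of the other that escape from arbitrarily near the goal. This contradicts cable-stability. ∎

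### F. Proofs of Theorem 4 and the Corollaries

**Theorem 4.** The $k$th leading minor is $U_{11}\cdots U_{kk}$. If all are positive, Lemma 1(b) applies near the goal with $\mathbf y=\mathbf K\mathbf v$ and $\delta=\nu=0$.

Otherwise $U_{kk}<0$ for some $k$. The proof of (9) did not use the signs of the pivots, so (9) still holds near the goal. Take all $\lambda_i=1$, and start with only $x_k$ nonzero. For $j>k$, $\xi_j$ depends only on $\mathbf x_{k+1:n}$. By (9), these gates are closed in a neighborhood of each nonzero point with $\mathbf x_{k+1:n}=\mathbf 0$, so those coordinates remain zero.

Then $\xi_k=U_{kk}x_k$, and (9) shows that joint $k$ can move only away from its goal. So $|x_k|$ never decreases while the motion stays near the goal, and cable-stability fails. ∎

**Corollary 1.** Moving the goal within a small neighborhood changes $\mathbf A$ by a small amount, which is absorbed in $\varepsilon$. The noise changes $\mathbf y$ by at most $C\delta$. Apply Lemma 1. ∎

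**Corollary 2.** Express twists in the tool frame at the wrist center, which joints 4–6 do not move. Then $\mathbf A$ is block lower triangular with two $3\times3$ diagonal blocks.

The first block is $\operatorname{diag}(\tilde{\mathbf W},1)^{-1}\mathbf O\operatorname{diag}(\mathbf W,1)$, where $\mathbf O$ is the rotation between the true and the assumed wrist orientations. By the triangle inequality for rotation angles, the angle of $\mathbf O$ is at most $|e_4|+|e_5|+|e_6|<90^\circ$. So $\mathbf O$ has positive definite symmetric part, and this block has positive leading minors.

The second block has last column $(0,0,1)^\top$, since $\mathbf a_6$ is fixed in the tool frame. Modulo $\mathbf a_6$, axes 4 and 5 are $\cos q_5\,\mathbf b$ and $\mathbf a_5$. In the tool frame, the orthonormal pair $(\mathbf b,\mathbf a_5)$ turns with $q_6$. The leading $2\times2$ part of the block is therefore

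$$\operatorname{diag}(\cos\tilde q_5,1)^{-1}\,\mathbf R(\pm e_6)\operatorname{diag}(\cos q_5,1),$$

whose leading minors are positive. Apply Theorem 4. ∎

**Corollary 3.** The mismatch has the block form of Appendix C, with $\mathbf B=\mathbf G^{-1}\mathbf R(\pm e_4)\mathbf G$. The columns of $\mathbf G$ are the assumed lateral velocities of $\mathbf p$ due to the first two joints. Normalizing them is a positive diagonal similarity, after which

$$\mathbf B=\frac1{\sin\psi}\begin{bmatrix}\sin(\psi-\varphi)&-\sin\varphi\\ \sin\varphi&\sin(\psi+\varphi)\end{bmatrix},\qquad\varphi=\pm e_4 .$$

Its trace is $2\cos e_4>0$, the product $B_{12}B_{21}$ is nonpositive, and

$$B_{11}B_{22}+B_{12}B_{21}=1-\frac{2\sin^2e_4}{\sin^2\psi}.$$

If this is positive, then $\mathbf B$ is dominant, and Lemma 1(a) applies for small $\mathcal E$. If it is negative, Lemma 2 applies.

For the last assertion, take $\mathbf K=\operatorname{diag}(\mathbf G^\top\mathbf G,\mathbf I)\tilde{\mathbf J}^{-1}$. The leading block becomes $\mathbf G^\top\mathbf R(\pm e_4)\mathbf G$, which has positive definite symmetric part. Apply Theorem 4. ∎

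### G. Explanation of Assumptions

**Assumption 1:** A joint may lag, stall or catch up, but it moves only when its motor moves, and in the same direction. This includes constant bias, plain backlash, and finite convex combinations of backlash elements (Prandtl–Ishlinskii models). The ratios may depend on load, history and time. Our stability results hold for every motion, so uniqueness of solutions is not needed.

Joints 5 and 6 of the dVRK are coupled [3], and a constant coupling can be included. Suppose $\dot{\mathbf q}_{5:6}=\mathbf H\operatorname{diag}(\lambda_5,\lambda_6)\dot{\tilde{\mathbf q}}_{5:6}$, with $\mathbf H^{-1}\mathbf q_{5:6}-\tilde{\mathbf q}_{5:6}$ in a fixed bounded set. Let $\mathbf H$ have positive diagonal and $|H_{12}H_{21}|<H_{11}H_{22}$. In the coordinates $\mathbf H^{-1}\mathbf x_{5:6}$, the last diagonal block of the mismatch becomes the dominant matrix $\mathbf H$. Theorems 1(a) and 3(a) then hold with the same proofs.

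**Assumption 2:** Bounded error rules out a broken cable, since a motor that keeps turning must eventually move its joint. None of the controllers needs to know $h$.

**Assumption 3:** This keeps the true and erroneous chains away from their singularities. The bound of 75° on pitch is used only for the gain ratio in Theorem 2, and is unrelated to the roll bound of [1].
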